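\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\R{\mathbb{R}}
\def\one{\mathbf{1}} \def\cJ{\mathcal{J}} \def\cI{\mathcal{I}} \def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}
\title{A square-root law for impulse dividends of insurance companies that share their claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\bf Abstract.} Let $n\ge 2$ insurance companies cover fixed shares of every claim of a compound Poisson process, with distinct premium rates per unit share. Dividends are paid until the first company is ruined, and each payment date costs $K$. For every bounded continuous claim density and all initial reserves we prove that the optimal value is $V-\Gamma\sqrt K+o(\sqrt K)$ as $K\downarrow0$, where $V$ is the value without costs and $\Gamma>0$. The constant $\Gamma$ is the minimum of an explicit functional over the optimal strategies of the problem without costs. For two companies we also identify the optimal payments for small $K$: apart from a vanishing fraction, and from payments that leave almost no reserves in the first company, they follow an explicit lot-size rule around the diagonal. For two companies with exponential claims we find $\Gamma$ in closed form, under two inequalities on the parameters and for initial reserves on or below the diagonal. In contrast, independent portfolios lose only $O(K^{2/3})$, provided that their claim densities are Lipschitz and large enough at zero.
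\end{quote}

\section{Introduction}

The classical model of collective risk theory describes the reserves of an insurer by $u+ct-S(t)$, where $u$ is the initial capital, $c$ is the premium rate and
\[
S(t)=\sum_{k=1}^{N_t}\xi_k .
\]
Here $N$ is a Poisson process with intensity $\lambda$, and the claims $\xi_k$ are i.i.d., independent of $N$, with tail $\bar F$. Our standing assumption is that they have a density $f$ which is bounded and continuous on $[0,\infty)$. No moment or net profit condition is needed.

Under proportional reinsurance several companies cover fixed shares of each claim. If the reserves of each company are divided by its share, the risk process of $n\ge2$ companies becomes
\begin{equation}\label{model}
X(t)=u+ct-S(t)\one,\qquad \one=(1,\dots,1),\qquad u\in\R^n_+=[0,\infty)^n .
\end{equation}
We assume that $c_1>\dots>c_n>0$. Ruin is the first exit from $\R_+^n$. For $n=2$ its probability was studied by Avram et al.\ \cite{APP08}.

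De Finetti's dividend problem was brought into this model by Czarna and Palmowski \cite{CP}. They evaluate reflection at a line, and an impulse scheme which returns the reserves to one fixed point. They also ask how the dependence between portfolios affects the optimal joint strategy. Without transaction costs, Azcue et al.\ \cite{AMP} characterize the optimal value as the smallest viscosity supersolution of a Hamilton--Jacobi--Bellman equation and compute it numerically. Strietzel and Heinrich \cite{SH} treat simultaneous ruin.

For a single company the problem with a fixed cost $K$ per payment is well understood; see Jeanblanc and Shiryaev \cite{JS}, Loeffen \cite{Loeffen}, Avram et al.\ \cite{APP15} and, more recently, Wang et al.\ \cite{WXYYZ}. Framstad \cite{Framstad} shows that, under suitable conditions, a small fixed cost lowers the value of dividends in a jump-diffusion model by at most $O(K^{2/3})$. In portfolio choice the loss is of order $K^{1/2}$, with trades of size $K^{1/4}$ (Altarovici et al.\ \cite{AMS}). To our knowledge there is no optimality result for the impulse problem in model \eqref{model}. In this paper we solve it to first order in the cost.

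The controlled process is $Y=X-L$, where $L_i(t)$ is the total dividend of company $i$ up to time $t$. No information arrives between claims, so we describe strategies as follows. A \emph{plan} from $x\in\R^n_+$ is a right-continuous path $y:[0,\infty)\to\R_+^n$ such that $y(0)\le x$ and $y(t)-ct$ is nonincreasing. Inequalities between vectors are coordinatewise. The plan is an \emph{impulse plan} if its dividends $x+ct-y(t)$ are paid at finitely many dates in each bounded interval. At time $0$ and after each claim, a \emph{strategy} chooses a plan from the current reserves, as a universally measurable function of the past, and follows it until the next claim. The ruin time $\sigma$ is the time of the first claim that makes some reserve negative.

For a discount rate $q>0$ and weights $w_i>0$ (for instance the shares) let
\[
J(L)=\E\int_{[0,\sigma)}e^{-qt}\,w\cdot dL(t),\qquad
\cN(L)=\E\sum_{0\le t<\sigma}e^{-qt}1_{\{L(t)\ne L(t-)\}},
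\]
where $L(0-)=0$. The optimal values without and with costs are
\[
V(u)=V_0(u)=\sup_L J(L),\qquad V_K(u)=\sup_{L\ \rm impulse}\{J(L)-K\cN(L)\}.
\]
Thus one fee is charged at each date at which some company pays. This is the usual impulse control problem. (The particular scheme of \cite{CP} also pays out premiums free of charge between an impulse and the next claim. We do not allow this.)

Our main result, Theorem \ref{main}, states that
\begin{equation}\label{law}
V_K(u)=V(u)-\Gamma(u)\sqrt K+o(\sqrt K),\qquad 0<\Gamma(u)<\infty,
\end{equation}
and identifies $\Gamma$. The reason for the square root is as follows. Ruin depends on the smallest reserve, so the running reward has a kink where the smallest reserves are equal. Holding them equal requires continuous payments, because the premium rates differ. With payments every $T$ units of time one loses $GT+K/T$ per unit time, for a state-dependent $G$, and the minimum is $2\sqrt{GK}$. The same happens when a reserve is held at zero. We show that every optimal strategy without costs spends positive time in such states.

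For two companies the local problem on the diagonal is the classical economic order quantity model with backorders \cite{Zipkin}. Two other borrowed ideas are the relaxed limits of Barles and Perthame \cite{BP}, used to bound the loss from below, and rounding with a uniform random shift (dithering, see \cite{GS}), used to bound it from above. Together they allow us to work without differentiability of $V$ and without knowing the form of the optimal strategies.

Section \ref{sec:free} collects the facts we need about the value functions. In Section \ref{sec:imp} we prove \eqref{law}. Section \ref{sec:two} describes the optimal payments of two companies, and Section \ref{sec:exp} gives an explicit solution for exponential claims. Section \ref{sec:ind} treats independent portfolios, and Section \ref{sec:con} concludes.

\section{The value functions with and without costs}\label{sec:free}

Put $\beta=\lambda+q$, $m(y)=\min_iy_i$, $|y|=\max_i|y_i|$ and $\kappa(s)=q+\lambda\bar F(s)$. Functions on $\R_+^n$ are extended by zero. Let $\zeta=\xi_1\one$ be the claim vector and $\cI g(y)=\E g(y-\zeta)$. Define
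\[
U(x)=V(x)-w\cdot x,\qquad h(x)=w\cdot c-\beta\, w\cdot x+\lambda\cI V(x),\qquad
\cJ(y)=\int_0^\infty e^{-\beta t}h(y(t))\,dt .
\]
For an impulse plan $y$ let $\nu(y)$ be the sum of $e^{-\beta t}$ over its payment dates. We call $x$ \emph{ordered} if $x_1\le\dots\le x_n$, and we write $\hat x_i=\min_{k\ge i}x_k$. For $n=2$, part (iv) below is essentially \cite[Prop.\ 4.1]{AMP}.

\begin{lem}\label{basic}
\begin{description}
\item{(i)} $U$ is nondecreasing and $w\cdot c/\beta\le U\le w\cdot c/q$. For $K\ge0$ and $x,x'\in\R^n_+$ we have $0\le V_K(x')\le e^{\beta|x-x'|/c_n}V_K(x)$.
\item{(ii)} $0\le V-V_K\le\sqrt K(\beta V+2/q)$ if $q^2K\le1$.
\item{(iii)} $U(x)=\sup\cJ(y)$ over plans from $x$. With the infimum taken over impulse plans from $x$,
\begin{equation}\label{bell}
(V-V_K)(x)=\inf_y\Big\{U(x)-\cJ(y)+K\nu(y)+\lambda\int_0^\infty e^{-\beta t}\cI(V-V_K)(y(t))\,dt\Big\}.
\end{equation}
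If $L$ uses the plan $y^{(k)}$ from $x^{(k)}$ after the $k$th claim time $T_k$, where $T_0=0$, then
\begin{equation}\label{tel}
V(u)-J(L)=\E\sum_{k:\,T_k<\sigma}e^{-qT_k}\big(U(x^{(k)})-\cJ(y^{(k)})\big).
\end{equation}
\item{(iv)} We have $U(\hat x)=U(x)$ and
\begin{equation}\label{hat}
h(\hat x)-h(x)=\kappa(m(x))\,w\cdot(x-\hat x).
\end{equation}
Plans with $\cJ(y)=U(x)$, and optimal processes $Y$ for $K=0$, take only ordered values before ruin.
\end{description}
\end{lem}

\begin{proof}
(i) Extra capital can be paid out at once, so $U$ is nondecreasing. Paying out everything until the first claim gives the lower bound, and $L(t)\le u+ct$ gives the upper one. The function $V_K$ is nonnegative and nondecreasing. Waiting for a time $t$ gives $V_K(x)\ge e^{-\beta t}V_K(x+ct)$. Take $t=|x-x'|/c_n$.

(ii) Given $L$, postpone each dividend to the next multiple of $\sqrt K$, and stop paying at the ruin time of $L$. This keeps at least the fraction $e^{-\beta\sqrt K}$ of $J(L)$. The fees are at most $K/(1-e^{-q\sqrt K})\le2\sqrt K/q$.

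(iii) By integration by parts, the expected discounted dividends of a plan $y$ before the first claim equal $w\cdot x+\int_0^\infty e^{-\beta t}(w\cdot c-\beta w\cdot y(t))\,dt$. The expected discounted value of a function $g$ just after that claim is $\lambda\int_0^\infty e^{-\beta t}\cI g(y(t))\,dt$. Hence the first two statements are the Bellman equations of the discounted decision process embedded at the claim times (see \cite[Ch.\ 9]{BS}). The sum in \eqref{tel} telescopes, because $\E e^{-qT_k}(1+T_k)\to0$.

(iv) If $y$ is a plan from $x$, then $\hat y$ is a plan from $\hat x$, since $c_k\le c_i$ for $k\ge i$. The map $x\mapsto\hat x$ commutes with claims and preserves $m$. So a strategy $L$ from $x$ gives a strategy from $\hat x$ with reserves $\hat Y$, the same ruin time, and cumulative dividends at least $L-(x-\hat x)$. Thus $U(\hat x)\ge U(x)$, and equality follows from (i). This gives \eqref{hat}. In particular $\cJ(\hat y)>\cJ(y)$ unless $y=\hat y$. The last claim follows from \eqref{tel}.
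\end{proof}

The next lemma compares two strategies that stay close to each other.

\begin{lem}\label{comp}
Let $K\ge0$ and let $L,L'$ be strategies from $u$, with $L'$ an impulse strategy if $K>0$. Let $\tau$ be the smaller of their ruin times, $Y=X-L$, and let $e=L-L'$ be bounded on $[0,\tau)$. Then
\begin{equation}\label{compeq}
J(L)-V_K(u)\le K\,\E\sum_{t<\tau}e^{-qt}1_{\{L'(t)\ne L'(t-)\}}+\E\int_0^\tau e^{-qt}\Phi_K(Y(t),e(t))\,dt,
\end{equation}
where
\[
\Phi_K(x,e)=q\,w\cdot e+\lambda\E\big[w\cdot e+V(x-\zeta)-V_K(x+e-\zeta);\ \zeta\not\le x\wedge(x+e)\big].
\]
\end{lem}

\begin{proof}
Let $\zeta$ be the claim at $\tau$. From then on $L$ earns at most $V(Y(\tau-)-\zeta)$. The strategy $L'$ can be continued so as to earn arbitrarily close to $V_K(Y(\tau-)+e(\tau-)-\zeta)$. The discounted dividends before $\tau$ differ by
\[
\int_{[0,\tau)}e^{-qt}w\cdot de(t)=e^{-q\tau}w\cdot e(\tau-)+q\int_0^\tau e^{-qt}w\cdot e(t)\,dt .
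\]
Apply the compensation formula to the terms evaluated at $\tau$.
\end{proof}

For an ordered $x$ define
\begin{equation}\label{bH}
j=\max\{i:x_i=x_1\},\qquad b_i=\kappa(x_1)w_i,\qquad H=\lambda f(x_1)V(x-x_1\one),
\end{equation}
and
\[
\phi_x(e)=\sum_{i\le n}b_ie_i-H\min_{i\le j}e_i .
\]
Here $b_i$ is the cost rate of holding one more unit in company $i$, and $H$ is the gain rate from raising the smallest reserve. In $\Phi_K$, the terms $V$ and $V_K$ contribute only for claims between $m(x)$ and $m(x+e)$. Hence Lemma \ref{basic}(i),(ii) and the assumptions on $f$ give, for $x+e\ge0$ and $|e|\le1$,
\begin{equation}\label{expand}
|\Phi_K(x,e)|\le{\rm const}\,(1+|x|)|e|,\qquad \Phi_K(x,e)=\phi_x(e)+o(|e|)\quad\text{as }(e,K)\to0 .
\end{equation}

\section{Impulse control with a small cost}\label{sec:imp}

We first define the local rate of loss. Let $x$ be ordered, with the notation \eqref{bH}. We say that $x$ is of \emph{type B} if $x_1=0$ and $b_1+\dots+b_j>H$, and of \emph{type A} otherwise. Split $H$ into nonnegative parts $\pi_1,\dots,\pi_j$ as follows:
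\begin{align*}
\text{type A:}\quad&\pi_i=b_i\wedge\Big(H-\sum_{k<i}b_k\Big)^+\quad(i<j),\qquad \pi_j=H-\sum_{i<j}\pi_i;\\
\text{type B:}\quad&\pi_i=b_i\wedge\Big(H-\sum_{i<k\le j}b_k\Big)^+\quad(i\le j).
\end{align*}
Let $Q=\frac1{2H}\sum_{i<k\le j}\pi_i\pi_k(c_i-c_k)$, with $Q=0$ if $H=0$, and put
\begin{equation}\label{G}
G(x)=\begin{cases}Q&\text{for type A},\\[2pt] Q+\frac12\sum_{i\le j}(b_i-\pi_i)c_i&\text{for type B},\end{cases}
\qquad\quad \gamma(x)=2\sqrt{G(x)} .
\end{equation}
These are bounded Borel functions. We set them to zero at points that are not ordered. For type A and $H>0$, the ratio $\gamma^2/H$ is Gini's mean difference of the premium rates under the probabilities $\pi_i/H$.

Let $p_0=0$ and $p_i=(\pi_1+\dots+\pi_i)/H$ for $1\le i\le j$. If $H=0$, take these $p_i$ equal to $1$ for type A and to $0$ for type B. Put $a_1=0$ and $a_{i+1}=a_i+(c_i-c_{i+1})p_i$, so that $0\le a_i\le c_1$. Call company $i$ \emph{tied} at $x$ if either $x_1>0$ and $i<j$, or $x_1=0$ and $i\le j$. For $\theta\in[0,1]$ let $\eta_i(x,\theta)=0$ if $i$ is not tied, and otherwise
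\[
\eta_i(x,\theta)=\begin{cases}a_i-a_j+(c_i-c_j)\theta&\text{if }x_1>0,\\ a_i+c_i\theta&\text{if }x_1=0.\end{cases}
\]
Finally, let $\psi_x(y)=\sum_{i\le j}\pi_iy_i-H\min_{i\le j}y_i$ for type A. For type B use the same formula with $b_i$ in place of $\pi_i$.

\begin{lem}\label{cell}
For every ordered $x$:
\begin{description}
\item{(i)} $\int_0^T\psi_x(y+ct)\,dt\ge G(x)T^2$ for all $y\in\R^n_+$ and $T\ge0$;
\item{(ii)} $\int_0^1\phi_x(\eta(x,\theta))\,d\theta\le G(x)$.
\end{description}
\end{lem}

\begin{proof}
We claim that
\begin{equation}\label{Q}
\int_0^T\Big[\sum_{i\le j}\pi_i(y_i+c_it)-H\min_{i\le j}(y_i+c_it)\Big]dt\ge QT^2 .
\end{equation}
Both sides vanish if $H=0$. Otherwise bound the minimum by $y_i+c_it$ on $[Tp_{i-1},Tp_i]$. The terms in $y$ cancel, and what remains is $\frac{T^2}2\sum_i\pi_ic_i(1-p_i-p_{i-1})=QT^2$. This proves (i) for type A. For type B add $\int_0^T(b_i-\pi_i)(y_i+c_it)\,dt\ge(b_i-\pi_i)c_iT^2/2$.

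Among the lines $a_k+c_k\theta$, the $i$th is lowest on $[p_{i-1},p_i]$. So \eqref{Q} is an equality for $y_i=a_i$ and $T=1$. Its integrand is unchanged when the same number is added to all coordinates. Hence
\[
\int_0^1\phi_x(\eta)\,d\theta=Q+\sum_{i\le j}(b_i-\pi_i)\int_0^1\eta_i\,d\theta .
\]
If $x_1>0$, then $\eta_j=0$, and for $i<j$ the relation $b_i\neq\pi_i$ implies $b_i>\pi_i$, $p_i=1$ and $\eta_i=(c_i-c_j)(\theta-1)\le0$. If $x_1=0$ and $x$ is of type A, then $b_i\le\pi_i$ and $\eta_i\ge0$. For type B, $b_i>\pi_i$ implies $a_i=0$. In each case we obtain (ii).
\end{proof}

The following lemma bounds the loss between two claims from below.

\begin{lem}\label{lower}
Let $K\downarrow0$ along a sequence, and let $y^K$ be impulse plans from $x^K$. Suppose that $y^K(t)\to y(t)$ at all continuity points $t>0$ of a plan $y$ with ordered values. Then
\[
\liminf K^{-1/2}\big[U(x^K)-\cJ(y^K)+K\nu(y^K)\big]\ge\int_0^\infty e^{-\beta t}\gamma(y(t))\,dt .
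\]
\end{lem}

\begin{proof}
We improve $y^K$ by removing its oscillations. Fix $\eps\in(0,1/2)$. Let $E$ be the set of Lebesgue points $s>0$ of $\gamma(y(\cdot))$ at which $y$ is continuous and $\gamma(y(s))>0$. Take $s\in E$, put $z=y(s)$, and let $j,b,H,\pi$ refer to $z$. Let $\Delta=[s,s+l)$ for type A and $\Delta=[s-l,s)$ for type B.

Since $y^K(t)-ct$ is monotone and converges at points on both sides of $s$, the path $y^K$ stays on $\Delta$ in any given neighbourhood of $z$, provided that $l$ and then $K$ are small. There $\hat y^K_j=y^K_j$, and \eqref{hat} gives
\begin{equation}\label{g1}
h(\hat y^K)-h(y^K)\ge(1-\eps)\big(\psi_z(y^K)-\psi_z(\hat y^K)\big).
\end{equation}
We now change $\hat y^K$ on $\Delta$ into a plan $\tilde y$. Write $\hat y=\hat y^K$, and let $\eps'>0$ denote a number that can be made arbitrarily small by shrinking the neighbourhood.

\emph{Type A.} Let $r=\max\{i:\pi_i>0\}$. Since $G(z)>0$, we have $r\ge2$, $\pi_i=b_i$ for $i<r$, and $H-\sum_{i<r}b_i=\pi_r>0$. For $i<r$ put
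\[
\tilde y_i=\hat y_i\vee\mu,\qquad \mu(t)=\big(\hat y_1(s)+c_{r-1}(t-s)\big)\wedge\hat y_r(t),
\]
and leave the other coordinates unchanged. This is a plan: $\mu(t)-c_it$ is nonincreasing, $\tilde y(s)=\hat y(s)$, and the return to $\hat y$ at $s+l$ is a payment. As $U$ is nondecreasing,
\[
h(\tilde y)-h(\hat y)\ge\lambda\int_{\hat y_1}^{\tilde y_1}V(\tilde y-v\one)f(v)\,dv-\kappa(\hat y_1)\,w\cdot(\tilde y-\hat y)\ge A-\eps'd,
\]
where $d=\tilde y_1-\hat y_1$ and $A=Hd-\sum_{i<r}b_i(\tilde y_i-\hat y_i)$. No coordinate is raised by more than $d$, so $A\ge\pi_rd$. Hence the gain is at least $(1-\eps)A\ge0$. Moreover, $\mu(t)=\hat y_r(t)$ as soon as $(c_{r-1}-c_r)(t-s)\ge\hat y_r(s)-\hat y_1(s)$, and the right side tends to zero. At such times $A=\psi_z(\hat y)$.

\emph{Type B.} For $i\le j$ put
\[
\tilde y_i=\hat y_i\wedge\mu,\qquad\mu(t)=\big(\hat y_j(s)-c_j(s-t)\big)^+ .
\]
This is a plan, because $\mu(t)-c_it$ is nonincreasing and $\tilde y(s-)\ge\hat y(s)$. Put $B=\sum_{i\le j}b_i(\hat y_i-\tilde y_i)$ and $A=B-H(\hat y_1-\tilde y_1)$. Each of the first $j$ coordinates is lowered at least as much as the first, so $A\ge(1-H/\sum_{i\le j}b_i)B$. Since $V$ is locally Lipschitz and $\P(\xi_1\le\hat y_1)$ is small,
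\[
h(\tilde y)-h(\hat y)\ge A-\eps'B\ge(1-\eps)A\ge0 .
\]
As $\hat y_j(s)\to0$, we have $\mu=0$, and so $A=\psi_z(\hat y)$, outside a final part of $\Delta$ of vanishing length.

By \eqref{g1}, in both cases $h(\tilde y)-h(y^K)$ is nonnegative on $\Delta$, and it is at least $(1-\eps)\psi_z(y^K)$ on a subinterval $\Delta'$ of length $l'\to l$. Suppose that $y^K$ has $N$ payment dates in $\Delta'$. They cut $\Delta'$ into $N+1$ pieces. Lemma \ref{cell}(i) and the inequality $GT^2+K\ge\gamma\sqrt K\,T$ give
\begin{equation}\label{g2}
\int_{\Delta'}\psi_z(y^K(t))\,dt+KN\ge\gamma(z)\sqrt K\,l'-K .
\end{equation}
For small $l$ we also have $e^{-\beta\sup\Delta}\gamma(z)l\ge(1-\eps)\int_\Delta e^{-\beta t}\gamma(y(t))\,dt$.

By Vitali's covering theorem, finitely many such intervals with disjoint closures cover $E\cap[0,1/\eps]$ up to measure $\eps$. Make the changes on all of them and use $\hat y^K$ elsewhere. The result is a plan from $x^K$, so its value $\cJ$ is at most $U(x^K)$. Therefore the lower limit in the lemma is at least $(1-\eps)^2\int_{\bigcup\Delta}e^{-\beta t}\gamma(y(t))\,dt$. Let $\eps\downarrow0$.
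\end{proof}

Call a family $(L^K)$ of impulse strategies from $u$ \emph{asymptotically optimal} if $J(L^K)-K\cN(L^K)\ge V_K(u)-o(\sqrt K)$. Any family of optimal strategies has this property. The main result is the following.

\begin{Thm}\label{main}
Let $n\ge2$, $c_1>\dots>c_n>0$, and let $f$ be bounded and continuous on $[0,\infty)$. For every $u\in\R_+^n$ the set $\mathcal O(u)$ of optimal strategies for $K=0$ is nonempty, and
\begin{equation}\label{Gamma}
\lim_{K\downarrow0}\frac{V(u)-V_K(u)}{\sqrt K}=\Gamma(u):=\min_{L\in\mathcal O(u)}\E\int_0^\sigma e^{-qt}\gamma(Y(t))\,dt,
\end{equation}
with $\gamma$ given by \eqref{G}. Moreover $0<\Gamma(u)<\infty$, and every asymptotically optimal family satisfies $\sqrt K\,\cN(L^K)\to\Gamma(u)/2$.
\end{Thm}

\begin{proof}
There are four steps: {\bf 1)} a lower bound for the loss, {\bf 2)} a matching upper bound, {\bf 3)} positivity, and {\bf 4)} the number of payments. Write $D_K=(V-V_K)/\sqrt K$.

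{\bf Step 1.} Let $D(x)=\liminf D_K(x')$ as $K\downarrow0$ and $x'\to x$ in $\R^n_+$, where $x'=x$ is allowed. This function is nonnegative and lower semicontinuous, and it is finite by Lemma \ref{basic}(ii). Take a sequence $(K,x^K)$ that attains $D(x)$, and impulse plans $y^K$ within $K$ of the infimum in \eqref{bell}. By Helly's theorem we may assume that $y^K$ converges to a plan $y$ from $x$ at the continuity points $t>0$ of $y$.

The quantities $U-\cJ$, $K\nu$ and the integral in \eqref{bell} are all nonnegative. Hence $U(x^K)-\cJ(y^K)\to0$. Since $h$ is continuous with linear growth, $\cJ(y)=U(x)$, and so $y$ is ordered. Lemma \ref{lower} and Fatou's lemma now give
\begin{equation}\label{super}
\cJ(y)=U(x),\qquad D(x)\ge\int_0^\infty e^{-\beta t}\big[\gamma(y(t))+\lambda\cI D(y(t))\big]dt .
\end{equation}
Identify a plan with its dividend measures, with the vague topology. The pairs $(x,y)$ satisfying \eqref{super} form a Borel set with nonempty $x$-sections. By the Jankov--von Neumann theorem \cite[Prop.\ 7.49]{BS}, this set has a universally measurable selection $x\mapsto y$. The strategy that always uses the selected plan is optimal by \eqref{tel}. Iterating \eqref{super} over successive claims shows that for this strategy
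\[
\E\int_0^\sigma e^{-qt}\gamma(Y(t))\,dt\le D(u)\le\liminf_{K\downarrow0}D_K(u).
\]

{\bf Step 2.} Let $L$ be any element of $\mathcal O(u)$, so that $Y$ is ordered. Fix $M\ge1$ and put
\[
\delta=\sqrt K,\qquad\omega=\sqrt G+1/M,\qquad C=3M(1+c_1),\qquad c_*=\min\{c_1-c_2,\dots,c_{n-1}-c_n,c_n\}.
\]
We construct an impulse strategy $L'$ depending on two parameters $\Theta,\Theta'\in[0,1)$. We then average \eqref{compeq} over independent uniform values of these parameters. All times below are smaller than $\sigma$.

{\bf Step 2a.} Define \emph{review dates} $t_k$, $k\ge0$, by $\int_0^{t_k}\omega(Y(s))\,ds=\delta(k+\Theta')$. They are at most $M\delta$ apart. Let $g_i(t)$ be the last review date in $[0,t]$ at which $Y_i=0$. Put $B_i(t)=L_i(g_i(t))$, or $B_i(t)=0$ if there is no such date. The rounded dividends are
\[
R_i(t)=B_i(t)+M\delta\Big\lfloor\frac{L_i(t)-B_i(t)}{M\delta}+\Theta\Big\rfloor,\qquad R_i(0-)=0 .
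\]
We have $|R-L|\le M\delta$, and the mean of $R(t)$ over $\Theta$ is exactly $L(t)$.

If company $i$ is tied at $x=Y(t_k)$, put for $t\in[t_k,t_{k+1})$
\[
P_i(t)=L_i(t_k)-\frac{\delta\,\eta_i(x,0)}{\omega(x)}+\big(R_j(t)-L_j(t_k)\big)1_{\{x_1>0\}},\qquad
\Lambda_i(t)=P_i(t)\vee(R_i(t)-C\delta),
\]
where $j=j(x)$. At all other times put $\Lambda_i=R_i$. The strategy $L'$ pays only at review dates and at jumps of $R$, according to
\begin{equation}\label{rule}
L_i'(t)=L_i'(t-)\vee\big(\Lambda_i(t)\wedge X_i(t)\big).
\end{equation}
It never pays more than the available reserves. The targets $\Lambda_i$ are constant between these dates.

If $x_1=0$, then $P_i\le L_i(t_k)$. If $x_1>0$, then $Y_i(t_k)=Y_j(t_k)$ and $Y_i\le Y_j$ at all later times, so
$L_i(t)-L_i(t_k)\ge L_j(t)-L_j(t_k)+c_*(t-t_k)$. In that case
\begin{equation}\label{old}
P_i(s)\le L_i(t)-c_*(t-t_k)+C\delta\qquad\text{for }s\in[t_k,t_{k+1}),\ t\ge s .
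\end{equation}
It follows that $L_i-(C+M)\delta\le\Lambda_i\le L_i+C\delta$. Also $X_i\ge L_i$, and $L_i$ grows by at most $2M\delta$ while $R_i$ is constant. Hence $e=L-L'$ satisfies $|e|\le2C\delta$.

The mean discounted number of review dates is $\delta^{-1}\E\int_0^\sigma e^{-qt}\omega(Y(t))\,dt$. Between review dates $R_i$ is nondecreasing, its jumps are at least $M\delta$, and its mean increments are those of $L_i$. So the average of the first term on the right of \eqref{compeq} is at most
\begin{equation}\label{fees}
\delta\,\E\int_0^\sigma e^{-qt}\omega(Y(t))\,dt+\frac{\delta\,V(u)}{M\min_iw_i}.
\end{equation}

{\bf Step 2b.} We identify $e(t)$ at a typical time. Fix the claims. Let $t\in(0,\sigma)$ be a time without a claim at which $L$ is differentiable. Assume also that $t$ is a Lebesgue point of the bounded functions $j$, $1_{\{x_1=0\}}$, $\eta(\cdot,0)$ and $\omega$ evaluated along $Y$. Almost every $t$ has these properties. Write $x=Y(t)$ and $j=j(x)$. Almost surely each claim before $\sigma$ is strictly smaller than the smallest reserve. Hence for small $\delta$ the strategy $L'$ is not ruined by time $t$, whatever $\Theta$ and $\Theta'$ are.

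Consider the window $[t-(M+4C/c_*)\delta,\,t]$. It contains a bounded number of review dates. The probability that a set $A$ contains a review date is at most $\delta^{-1}\int_A\omega(Y(s))\,ds$. So the values of the four functions above at all review dates in the window converge in probability to their values at $t$. In the rest of this step, statements hold with probability tending to one in $(\Theta,\Theta')$, and $o(\delta)$ is meant in probability.

The last review date before $t$ is $t-\delta\vartheta/\omega(x)+o(\delta)$. Here $\vartheta$ is the fractional part of $\delta^{-1}\int_0^t\omega(Y(s))\,ds-\Theta'$, which is uniform on $[0,1)$. At the last application of \eqref{rule} up to $t$, the bound $X_i$ is inactive. This is clear if $x_i>0$, and if $x_i=0$ then $\Lambda_i\le L_i\le X_i$ at that date. Therefore $L'(t)\ge\Lambda(t)$. It remains to compare $\Lambda(t)$ with earlier payments.

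Let $i$ be tied at $x$. If $x_1>0$, the nonnegative function $Y_j-Y_i$ vanishes at $t$, so $L_i-L_j$ has derivative $c_i-c_j$ there. If $x_1=0$, then similarly $L_i$ has derivative $c_i$. In both cases the derivative of $L_i$ is at least $c_*$. Thus all targets from review periods begun before the window, or from before $t_0$, are below $L_i(t)-3C\delta+o(\delta)<\Lambda_i(t)$. For $t_k$ in the window and $s\le t$ in $[t_k,t_{k+1})$ we have, up to $o(\delta)$,
\[
P_i(s)=L_i(t)-\frac{\delta\,\eta_i(x,0)}{\omega(x)}-\begin{cases}(c_i-c_j)(t-t_k)+L_j(t)-R_j(s)&\text{if }x_1>0,\\ c_i(t-t_k)&\text{if }x_1=0.\end{cases}
\]
The right side is nondecreasing in $s$; note that $B_j$ is constant on the window when $x_1>0$. At $s=t$ it is at least $L_i(t)-M(1+2c_1)\delta$, which exceeds all values of $R_i-C\delta$ up to time $t$. Hence $L_i'(t)=P_i(t)+o(\delta)$.

Let $i$ be not tied at $x$, so that $\Lambda_i(t)=R_i(t)$. If $g=g_i(t)$ exists, then $L_i'(g)\le X_i(g)=L_i(g)\le R_i(t)$. After $g$, or from time $0$ if $g$ does not exist, $R_i$ is nondecreasing. A target $P_i$ in this period either comes from the review date $g$, and is at most $L_i(g)$, or comes from a review date before the window with $Y_1>0$, and is at most $R_i(t)$ by \eqref{old}. Hence $L'_i(t)=R_i(t)$.

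We have shown that
\begin{equation}\label{error}
e(t)=\bar e+\frac{\delta}{\omega(x)}\,\eta(x,\vartheta)+o(\delta),
\end{equation}
where $\bar e_i=L_i(t)-R_i(t)$ if $i$ is not tied, and $\bar e_i=(L_j(t)-R_j(t))1_{\{x_1>0\}}$ if $i$ is tied.

{\bf Step 2c.} The first $j$ coordinates of $\bar e$ are equal. So $\phi_x(\bar e+\cdot)=\phi_x(\bar e)+\phi_x(\cdot)$, and $\phi_x(\bar e)$ is a linear function of $L(t)-R(t)$, which has mean zero. By \eqref{expand}, \eqref{error} and Lemma \ref{cell}(ii), the average of $\Phi_K(x,e(t))/\delta$ converges to a limit not exceeding $G(x)/\omega(x)$. It is dominated by a constant times $1+t$. Thus \eqref{compeq} and \eqref{fees} yield
\[
\limsup_{K\downarrow0}D_K(u)\le\E\int_0^\sigma e^{-qt}\Big(\omega+\frac G\omega\Big)(Y(t))\,dt+\frac{V(u)}{M\min_iw_i}.
\]
We have $\omega+G/\omega\le\gamma+1/M$. Letting $M\to\infty$ and using Step 1 proves \eqref{Gamma}. The minimum is attained by the strategy of Step 1, and it is finite because $\gamma$ is bounded.

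{\bf Step 3.} Suppose that $\Gamma(u)=0$, and let $L$ attain the minimum. Then $G(Y(t))=0$ for almost all $t<\sigma$, almost surely. If $G(x)=0$, then $x$ is of type A, and either $j=1$, or $x_1>0$ and $H\le b_1$. Since $n\ge2$, in both cases $x_n>0$.

For $\delta>0$ put $Y_i'=Y_i\wedge(Y_n-\delta)^+$. Between claims this follows plans. If $Y'$ survives a claim $\xi$ at time $t$, then $Y_n(t-)-\delta\ge\xi$, which gives $Y'(t)\le Y'(t-)-\xi\one$. So $Y'$ comes from a strategy until its ruin, and any fixed $t<\sigma$ precedes this ruin for small $\delta$. At times when $x=Y(t)$ has $G(x)=0$, the vector $(Y'(t)-Y(t))/\delta$ tends to $e^0$, where $e^0_i=-1_{\{x_i=x_n\}}$. If $j<n$, then $\phi_x(e^0)\le-b_n$. If $j=n$, then $\phi_x(e^0)=H-\sum_ib_i\le-b_n$ as well. Apply \eqref{compeq} with $K=0$, divide by $\delta$ and use \eqref{expand}. This gives
\[
0\le-qw_n\,\E\int_0^\sigma e^{-qt}\,dt<0,
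\]
a contradiction.

{\bf Step 4.} For $\theta>0$, using $L^K$ with the fee $\theta K$ gives
\[
(1-\theta)K\cN(L^K)\le V_{\theta K}(u)-V_K(u)+o(\sqrt K)=(1-\sqrt\theta)\Gamma(u)\sqrt K+o(\sqrt K).
\]
Divide by $(1-\theta)\sqrt K$, let $K\downarrow0$, and let $\theta\to1$ from each side.
\end{proof}

\section{The optimal payments of two companies}\label{sec:two}

Let $n=2$. For $x>0$ put
\[
p(x)=\frac{w_1\kappa(x)}{\lambda f(x)V(0,0)}\in(0,\infty],\qquad
\ell(x)=\sqrt{\frac{2(c_1-c_2)}{w_1\kappa(x)(1-p(x))}}\quad\text{if }p(x)<1 .
\]
In the open quadrant $\gamma$ vanishes off the diagonal, and
\begin{equation}\label{gam2}
\gamma(x,x)=\sqrt{2(c_1-c_2)\,w_1\kappa(x)\,(1-p(x))^+}.
\end{equation}
These functions depend on the problem without costs only through the number $V(0,0)$.

For a payment, let $Z^-$ and $Z^+$ be the values of $Y_1-Y_2$ just before and just after it, and let $x$ be the reserve of the first company after it. Call the payment \emph{$\eps_0$-regular} if $p(x)<1$ and
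\begin{equation}\label{reg}
\Big|\frac{Z^-}{\sqrt K}-(1-p(x))\ell(x)\Big|+\Big|\frac{Z^+}{\sqrt K}+p(x)\ell(x)\Big|\le\eps_0 .
\end{equation}

\begin{Thm}\label{shape}
Under the assumptions of Theorem \ref{main} with $n=2$, let $(L^K)$ be asymptotically optimal and let $\eps_0>0$. The expected discounted number of payments that have $x\ge\eps_0$ and are not $\eps_0$-regular is $o(\cN(L^K))$.
\end{Thm}

\begin{proof}
Suppose that the fee is reduced to $(1-\theta)K$, with $0<\theta\le1$, for a Borel class of payments defined by the reserves before and after them. Let $\cN'$ be their expected discounted number under $L^K$, and let $V_K'$ be the new optimal value. Then $V_K\le V'_K\le V$, and by Theorem \ref{main}
\begin{equation}\label{tariff}
\theta K\cN'\le\Gamma(u)\sqrt K-(V-V_K')(u)+o(\sqrt K).
\end{equation}
The Bellman equation \eqref{bell} holds with the new fees. So if Lemma \ref{lower} holds for these fees with some bounded Borel rate $\gamma'\geq0$ in place of $\gamma$, then Step 1 gives
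\begin{equation}\label{newlow}
\liminf_{K\downarrow0}\frac{(V-V_K')(u)}{\sqrt K}\ge\inf_{L\in\mathcal O(u)}\E\int_0^\sigma e^{-qt}\gamma'(Y(t))\,dt .
\end{equation}
We use this twice. Fix $\eps_1\in(0,1)$ and consider the closed sets
\[
I_1=\{x\ge\eps_0:p(x)\ge1-\eps_1\},\qquad I_2=\{x\ge\eps_0:p(x)\le1-\eps_1\}.
\]

First make all payments with $x\in I_1$ free. In the proof of Lemma \ref{lower} omit the times with $z_1\in I_1$. Short intervals attached to the other times contain no free payments. So \eqref{newlow} holds with $\gamma'(z)=\gamma(z)1_{\{z_1\notin I_1\}}$. By \eqref{gam2} and \eqref{tariff}, for this class
\begin{equation}\label{first}
\limsup_{K\downarrow0}\sqrt K\,\cN'\le q^{-1}\sqrt{2(c_1-c_2)w_1\beta\eps_1}.
\end{equation}

Next consider the payments with $x\in I_2$ that are not regular. We show that for small $\theta$ Lemma \ref{lower} holds with $\gamma$ unchanged. Only intervals with $z=(x,x)$ and $x\in I_2$ need attention. There $\psi_z(y)=\pi_1(y_1-y_2)^++\pi_2(y_2-y_1)^+$. The function
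\[
\chi(v)=\pi_1v^++\pi_2(-v)^+-\gamma(z)
\]
is negative exactly on $(v_-^*,v_+^*)=(-p\ell,(1-p)\ell)$, and its integral over this interval is $-(c_1-c_2)$. Consider a piece of $\Delta'$ of length $T$, on which $(y^K_1-y^K_2)/\sqrt K$ runs from $v_-$ to $v_+$. On it
\[
\int\psi_z\,dt+K-\gamma(z)\sqrt K\,T=\frac K{c_1-c_2}\int_{(v_-,v_+)\triangle(v_-^*,v_+^*)}|\chi(v)|\,dv .
\]
On $I_2$ both $\pi_1$ and $\pi_2$ stay in a compact subset of $(0,\infty)$. So there is $\theta\in(0,1/4)$, independent of $x\in I_2$, such that the right side is at least $4\theta K$ whenever $|v_--v_-^*|\vee|v_+-v_+^*|\ge\eps_0/3$.

Let $N'$ be the number of reduced fees in $\Delta'$. By continuity of $p$ and $\ell$, if $\Delta$ is short, then each such payment, other than the first and last payments in $\Delta'$, is an endpoint of such a piece. A piece has two endpoints. Thus \eqref{g2} improves to
\[
\int_{\Delta'}\psi_z(y^K(t))\,dt+KN\ge\gamma(z)\sqrt K\,l'+2\theta KN'-2K .
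\]
After multiplication by $1-\eps\ge1/2$, the new term covers the reduction $\theta KN'$. Hence \eqref{newlow} holds with $\gamma'=\gamma$, and \eqref{tariff} gives $\sqrt K\,\cN'\to0$ for this class.

Now let $\eps_1\downarrow0$ in \eqref{first}, and recall that $\sqrt K\,\cN(L^K)\to\Gamma(u)/2>0$.
\end{proof}

In a regular payment with small $\eps_0$, the difference $Y_1-Y_2$ changes sign: the first company ends up with less than the second. The reserves are thus reset above the diagonal, in the region that turned out to be the harder one in \cite[Sec.\ 4.2]{CP}.

\section{An explicit solution for exponential claims}\label{sec:exp}

Let $n=2$ and $f(x)=\alpha e^{-\alpha x}$. Strategies that stay on the diagonal were studied in \cite[Sec.\ 4.2]{AMP}, where they are reduced to the one-dimensional problem of Thonhauser and Albrecher \cite{TA}. We give a condition under which the best of them is the only optimal strategy. Then \eqref{Gamma} can be evaluated.

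Put $\bar w=w_1+w_2$ and $d=w_1(c_1-c_2)$, and assume that
\begin{equation}\label{c1}
\lambda\alpha\,w\cdot c>\beta^2\bar w .
\end{equation}
Let $r_+>0>r_-$ be the roots of $c_2r^2+(c_2\alpha-\beta)r-\alpha q=0$. Define
\[
v(x)=\frac dq+\frac{\bar w}{r_+-r_-}\Big(\frac{r_+}{r_-}e^{r_-(x-x^*)}-\frac{r_-}{r_+}e^{r_+(x-x^*)}\Big),
\]
where $x^*$ is chosen so that $c_2v'(0)+d-\beta v(0)=0$. We have $v'(x^*)=\bar w$ and $v''(x^*)=0$, while $v'>\bar w$ and $v''<0$ to the left of $x^*$. So $c_2v'(0)+d-\beta v(0)$ increases to infinity with $x^*$. At $x^*=0$ it equals $(\beta^2\bar w/\alpha-\lambda w\cdot c)/q<0$. Hence $x^*>0$ exists and is unique.

Write $\bar\gamma(x)=\sqrt{2d\kappa(x)\,(1-w_1\kappa(x)/(\lambda f(x)v(0)))^+}$. The scale function of $X_2$ is
\[
W^{(q)}(x)=\frac{(\alpha+r_+)e^{r_+x}-(\alpha+r_-)e^{r_-x}}{c_2(r_+-r_-)} .
\]

\begin{Thm}\label{explicit}
Assume \eqref{c1} and
\begin{equation}\label{c2}
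\lambda(\alpha v(0)-w_1)e^{-\alpha x^*}>qw_1 .
\end{equation}
Let $x=u_2\wedge x^*$ and suppose that $u_1\ge x$. Then $V(u)=w\cdot u+v(x)-\bar wx$ and
\begin{equation}\label{Gexp}
\Gamma(u)=\frac{W^{(q)}(x)}{W^{(q)\prime}(x^*)}\,(W^{(q)}*\bar\gamma)'(x^*)-(W^{(q)}*\bar\gamma)(x),
\end{equation}
where $*$ denotes convolution on $[0,\infty)$.
\end{Thm}

\begin{proof}
The function $U^*(s)=v(s\wedge x^*)-\bar w(s\wedge x^*)$ is nondecreasing and concave. Put $V^*(y)=w\cdot y+U^*(y_2)$, define $h^*$ from $V^*$ as $h$ was defined from $V$, and let $g(s)=h^*(s,s)$.

The expression $c_2v'-\beta v+\lambda f*v+d$ vanishes at $0$ and is annihilated by $\frac d{ds}+\alpha$. So it is zero, and $g(s\wedge x^*)=\beta U^*(s)-c_2U^{*\prime}(s)$. In particular $g'>0$ on $[0,x^*)$ and $g'(x^*)=0$. Direct differentiation gives $g'=A+B$, where
\[
A=\lambda v(0)f-w_1\kappa,\qquad B=\lambda f*U^{*\prime}-w_2\kappa .
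\]
For $y_1<y_2$, monotonicity and concavity of $U^*$ give $\partial_1h^*(y)\ge A(y_1)$ and $\partial_2h^*(y)\le B(y_1)$. For $y_1>y_2$ we have $\partial_1h^*(y)=-w_1\kappa(y_2)<0$.

By \eqref{c2}, $A>0$ on $[0,x^*]$, and so $B(x^*)<0$. On $[x^*,\infty)$ each of $B$ and $g'$ is a multiple of $e^{-\alpha s}$ minus a positive constant. Hence both are negative on $(x^*,\infty)$. It follows that
\[
h^*(y)\le g(y_2\wedge x^*),\quad\text{with equality only if }y_1=y_2\le x^* .
\]
Indeed, if $y_1\ge y_2$, lower $y_1$ to $y_2$. If $y_1<y_2$, first raise $y_1$ to $y_1\vee(y_2\wedge x^*)$, and then lower $y_2$ to the same level. Finally move down the diagonal to $x^*$ if necessary. Each nontrivial move strictly increases $h^*$.

Consequently every plan $y$ from a point $z$ satisfies
\[
\int_0^\infty e^{-\beta t}h^*(y(t))\,dt\le\int_0^\infty e^{-\beta t}g((z_2+c_2t)\wedge x^*)\,dt=U^*(z_2).
\]
Equality holds only for $y_1=y_2=(z_2+c_2t)\wedge x^*$, which is a plan when $z_1\ge z_2\wedge x^*$. Identity \eqref{tel} also holds for $V^*$ and $h^*$. It shows that $V(u)=V^*(u)$ and that the optimal strategy is unique: both reserves equal $X_2$ reflected at $x^*$. In particular $V(0,0)=v(0)$, so $\gamma(s,s)=\bar\gamma(s)$ for $s>0$.

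As a function of $x\in[0,x^*]$, the right side $\varphi$ of \eqref{Gexp} solves $c_2\varphi'-\beta\varphi+\lambda f*\varphi+\bar\gamma=0$ with $\varphi'(x^*)=0$. Dynkin's formula for the reflected process and \eqref{Gamma} complete the proof.
\end{proof}

For a numerical illustration take $\alpha=2$, $c_1=4$, $c_2=3$, $\lambda=1$ and $w_1=w_2=1$, as in \cite{CP}, with $q=0.2$. (For their value $q=0.1$ condition \eqref{c2} narrowly fails; Theorems \ref{main} and \ref{shape} still apply.) Then $x^*\approx2.54$ and $v(0)\approx20.83$, both conditions hold, and
\[
V(x^*,x^*)=29,\qquad\Gamma(x^*,x^*)\approx1.54 .
\]
Table 1 shows the rule \eqref{reg}.

\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
reserve $x$&0.5&1&1.5&2&2.5\\ \hline\hline
before the payment&1.84&2.37&2.65&2.56&1.60\\
after the payment&$-0.07$&$-0.15$&$-0.36$&$-1.03$&$-4.46$\\ \hline
\end{tabular}

\medskip
Table 1: Limiting values of $(Y_1-Y_2)/\sqrt K$ at an optimal payment.
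\end{center}

\section{Independent portfolios}\label{sec:ind}

To isolate the effect of dependence, replace \eqref{model} by $X_i(t)=u_i+c_it-S_i(t)$. Here the $S_i$ are independent compound Poisson processes with intensities $\lambda_i$, claim densities $f_i$ and tails $\bar F_i$. Put $\lambda=\sum_i\lambda_i$ and $\beta=\lambda+q$. The claim vector $\zeta$ now has one nonzero coordinate. Lemma \ref{basic}(i)--(iii) and Lemma \ref{comp} remain valid, since their proofs do not use the form of $\zeta$.

\begin{Thm}\label{indep}
Suppose that each $f_i$ is bounded and Lipschitz on $[0,\infty)$, and that $\lambda_if_i(0)\,w\cdot c>\beta^2w_i$ for each $i$. Then for independent portfolios $V(u)-V_K(u)=O(K^{2/3})$ for every $u\in\R^n_+$.
\end{Thm}

\begin{proof}
Since $V$ is nondecreasing and $V\ge w\cdot c/\beta$, raising $y_i$ by $s$ increases $h$ by at least
\[
\frac{\lambda_i\,w\cdot c}\beta\int_{y_i}^{y_i+s}f_i(v)\,dv-\beta w_is .
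\]
So there is $x_0>0$ such that $h$ is nondecreasing in $y_i$ on $\{y_i\le x_0\}$, for each $i$. Replacing a plan $y$ from $x$ by the plan $y_i\vee((x_i+c_it)\wedge x_0)$ therefore does not decrease $\cJ$. By \eqref{tel} there is a strategy with $J(L)\ge V(u)-K$ that uses only plans of this form. Under it, a company with reserves below $x_0$ has paid nothing at or since the last claim.

Let $\delta=K^{1/3}\le x_0\wedge1$ and $L_i'=\delta\lfloor L_i/\delta+\Theta\rfloor$, with $\Theta$ uniform on $[0,1)$. This strategy pays from company $i$ only when $Y_i\ge x_0$, so it is admissible. Its mean fees are $O(K/\delta)$. The difference $e=L-L'$ satisfies $|e|\le\delta$ and has mean zero given the claims. By Lemma \ref{basic}(i),(ii),
\[
\Phi_K(x,e)=\Big(q+\sum_i\lambda_i\bar F_i(x_i)\Big)w\cdot e-\sum_i\lambda_if_i(x_i)V(x^{[i]})\,e_i+O\big((1+|x|)\delta^2\big),
\]
where $x^{[i]}$ is $x$ with its $i$th coordinate replaced by zero. The linear part has mean zero on $\{t<\sigma\}$. Since $\P(\tau\le t<\sigma)\le t\delta\sum_i\lambda_i\sup f_i$, restricting it to $\{t<\tau\}$ changes its discounted integral by $O(\delta^2)$. Thus \eqref{compeq} gives $V(u)-V_K(u)\le K+O(K/\delta+\delta^2)=O(K^{2/3})$.
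\end{proof}

The two marginal risk processes of the numerical example in Section \ref{sec:exp} satisfy these assumptions. So the same two portfolios lose $O(K^{2/3})$ when they are independent, and a positive multiple of $\sqrt K$ when they share their claims.

\section{Conclusions}\label{sec:con}

For companies that share their claims and have distinct premium rates, we have found the exact first-order effect of a fixed cost on the optimal dividends, for any bounded continuous claim density. The loss is always of order $\sqrt K$. Asymptotically half of it is spent on fees, and the other half is lost through the lumpiness of the payments. For two companies, optimal payments away from zero reserves follow the lot-size rule \eqref{reg}, apart from a vanishing fraction. The comparison with independent portfolios shows that dependence can change the order of magnitude of the loss.

Our results are asymptotic: we have not determined the optimal strategy for a given $K>0$. Outside the case of Theorem \ref{explicit}, evaluating $\Gamma$ requires the solution of the problem without costs. The next term in \eqref{law}, and the constant for portfolios with both shared and individual claims, remain open.

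\end{document}
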